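# The Price of Modeling the Energy: Tempered Path Integration with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score of a distribution can be modeled by an unconstrained vector-valued network or by the gradient of a scalar energy network. The two choices have often been compared in experiments, but their relative expressive power has remained open. We determine how much accuracy an energy of polynomial size must give up. In dimension $d$, a Lipschitz score network can be converted, without access to the data, into an energy network of polynomial size whose $L^2$ score error is at most $d$ times larger, up to an inverse-polynomial term. For the error integrated along a diffusion, the factor is $O(\sqrt d)$. If one-way functions exist, neither exponent can be improved. More generally, a factor $K$ is achievable with size overhead $\exp(\tilde O(d/K))$ at one noise level and $\exp(\tilde O(d/K^2))$ along a diffusion. Both exponents are optimal up to logarithms if exponentially secure pseudorandom generators exist.

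## 1 Introduction

Score matching fits a probability density $p$ through its score $\nabla\log p$ (Hyvärinen, 2005; Vincent, 2011). Diffusion models apply it at many noise levels and generate samples from the fitted fields (Song et al., 2021a). Although the target is a gradient, most implementations use a *score network* $s:\mathbb R^d\to\mathbb R^d$, which need not be the gradient of anything.

The alternative is to fit the gradient of a scalar *energy network* $u$. An energy provides unnormalized log-densities, which are needed for Metropolis corrections and are useful for composing models (Du et al., 2023; Thornton et al., 2025). Salimans and Ho (2021) asked which of the two objects should be modeled, and found that a well-designed energy performs comparably. Chao et al. (2023) argued that the constraint can limit modeling ability. We study the representational form of this question:

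> *If a small network approximates the score of a distribution, does the gradient of some small network approximate it equally well?*

Without the size constraint the answer is yes, because projecting $s$ onto the gradient fields in $L^2(p)$ cannot increase its error. That projection, however, solves a $d$-dimensional elliptic equation whose coefficient is the unknown density. It comes with no bound on network size.

We first show that the answer is no if one-way functions exist. In Theorem 4, a score network has relative error $d^{-1+\epsilon}$, while every energy of polynomial size has relative error bounded below by a constant. Theorem 5 gives a separation by a factor $d^{1/2-\epsilon}$ for the error integrated over the noise levels of a diffusion.

We then show, unconditionally, that these are the worst possible exponents. Our construction, *tempered path integration*, integrates $s$ along a random walk and takes a fractional moment of the resulting importance weight. At polynomial size it loses a factor $d$ at one noise level (Theorem 11) and $O(\sqrt d)$ along a diffusion (Theorem 12). Changing the order of the moment trades size for accuracy.

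Section 2 fixes the error measures and the network model. Section 3 proves the lower bounds. Section 4 gives the construction, its analysis and its consequences, and Section 5 lists what remains open.

### 1.1 Related Works

- **Energies and unconstrained scores.** Saremi (2019) studied the restrictions on the weights of a vector-valued network that is exactly a gradient. Horvat and Pfister (2024) showed that exact sampling does not require a conservative field, and Khelifa et al. (2026) isolated the role of the gradient part of the score error. Thornton et al. (2025) distilled scores into energies by regression, and Guth et al. (2025) trained energies on both spatial and temporal scores. To our knowledge, no earlier work bounds the size of an energy that matches a general score network, or proves that no small one exists.

- **Likelihoods from scores.** Integrating a score along a diffusion gives a variational bound on the log-likelihood (Song et al., 2021b; Huang et al., 2021). The closest theoretical result is that of Chewi et al. (2025), who reduce density estimation to score estimation. These results concern the *values* of a log-density and use the scores at higher noise levels. We control its *gradient*, and Theorem 11 uses only one noise level.

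- **Origins of the tools.** Our path weight is the one used in annealed importance sampling and sequential Monte Carlo (Neal, 2001; Del Moral et al., 2006). Its fractional moment is a variational Rényi bound (Li and Turner, 2016), and the corresponding tilted generator appears in Lebowitz and Spohn (1999). At one noise level and order $1/2$, our key inequality is the classical link between nonnegative Schrödinger operators and positive supersolutions (see Simon, 1982). Shifted grids and bit operations in ReLU approximation appear in Lu et al. (2021). One-way functions were used by Gupta et al. (2024) to prove hardness of posterior sampling with diffusion models.

## 2 Preliminaries

### 2.1 Notation

The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\mathrm{poly}(\cdot)$ denotes a fixed polynomial. We write $|\cdot|$ for the Euclidean norm and $\|V\|=(\mathbb E|V|^2)^{1/2}$ for a random vector $V$. Boxes are closed and axis-parallel. We choose signs so that an energy $u$ models $\log p$.

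### 2.2 Scores and Score-Matching Errors

Let $p$ be a weakly differentiable density on $\mathbb R^d$ with finite Fisher information $I(p)=\mathbb E_p|\nabla\log p|^2$. The error of a field $v$ is
$$\mathrm{err}_p(v)=\|v-\nabla\log p\|_{L^2(p)} .$$
The zero field has error $\sqrt{I(p)}$, so $\mathrm{err}_p(v)/\sqrt{I(p)}$ is a relative error.

For a data distribution $p_0$, let $p_t=p_0*N(0,tI)$. We normalize the smallest noise variance to $1$ and take the largest to be an integer $T\ge2$. The error of a time-dependent field is
$$\mathrm{Err}_{p_0}(v)=\Big(\int_1^T\mathrm{err}_{p_t}(v(t,\cdot))^2\,dt\Big)^{1/2}.$$
Its square is the likelihood-weighted score-matching loss of Song et al. (2021b), up to a factor of two. In $\mathrm{Err}_{p_0}(\nabla u)$ the gradient is taken in space only.

We use two regularity conditions.

**Assumption 1.** The distribution ($p$ or $p_0$) satisfies $\mathbb E e^{|X|/R}\le2$.

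**Assumption 2.** The score network $s$ is $\Lambda$-Lipschitz in all of its inputs, and $|s(0)|\le\Lambda$.

We also use the identity behind denoising score matching (Vincent, 2011). Suppose that $X$ is drawn from a mixture $p$ of Gaussian-smoothed components. Let $V$ be the score, at $X$, of the component that produced $X$. Then $\nabla\log p(X)=\mathbb E[V\mid X]$. Conditional expectation is an orthogonal projection, so all fields $v,v'$ satisfy
$$\mathrm{err}_p(v')\le\|v'(X)-V\|,\qquad \|v(X)-V\|\le\mathrm{err}_p(v)+\|v'(X)-V\|. \tag{1}$$

### 2.3 Networks and Circuits

A *network of size $S$* is a feedforward network of ReLU and linear units, of any depth, with at most $S$ units and edges. Its weights and biases have magnitude at most $2^S$. It is Lipschitz, so its gradient exists almost everywhere.

By rounding the weights, a Boolean circuit of size $\mathrm{poly}(S,b)$ evaluates such a network on $b$-bit inputs to accuracy $2^{-b}$. Conversely, a network simulates a Boolean circuit exactly on binary inputs, with constant overhead.

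A circuit *breaks* a map $G:\{\pm1\}^k\to\{\pm1\}^n$ if its acceptance probabilities on $G(w)$, with $w$ uniform, and on a uniform string differ by at least $1/4$.

**Assumption 3.** There are one-way functions secure against circuits of polynomial size.

Under Assumption 3, for every $\epsilon>0$ there are polynomial-time maps $G$ with $k=\lceil n^\epsilon\rceil$ such that every polynomial-size circuit family fails to break them for all large $n$ (Håstad et al., 1999). Only Corollary 6 uses this assumption.

A network that approximates a function can have a very different gradient. The next lemma obtains accurate gradients from a circuit that computes only values.

**Lemma 1.** *Let $B\ge\max(2,m)$, let $Q\subset[-B,B]^m$ be a box, and put $Q^+=Q+[-\frac12,\frac12]^m$. Let $U\in C^2(Q^+)$ satisfy $|U|,|\nabla U|,\|\nabla^2U\|_{\rm op}\le B$. Let $h$ be the power of two in $(B^{-14}/2,B^{-14}]$. Suppose that a circuit of size $S$ computes $U$ on $h\mathbb Z^m\cap Q^+$ to accuracy $h^2$. Then some network $u$ of size $\mathrm{poly}(S,B)$ satisfies*
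$$|u-U|\le1/B,\qquad|\nabla u-\nabla U|\le1/B\qquad\text{a.e. on }Q.$$
*On all of $\mathbb R^m$, it is bounded by $B+1$ and is $(B+1)$-Lipschitz.*

*Proof.* Put $H=(m+1)h$ and $\kappa=9BmH^2$. For $j=0,\dots,m$, consider the grid $(jh+H\mathbb Z)^m$ and define
$$D_j(x)=\min_i\operatorname{dist}(x_i,\,jh+H\mathbb Z).$$
A coordinate is at distance less than $h/2$ from at most one of the $m+1$ sets $jh+H\mathbb Z$. Hence every $x$ has an index $j$ with $D_j(x)\ge h/2$.

Let $z$ be the lower corner of the cell of the $j$th grid that contains $x$. Each bit of $z$ is a step function of one coordinate of $x$, with $\mathrm{poly}(B)$ steps on $Q$. A network therefore computes these bits exactly on $\{D_j\ge h/8\}$. With $\hat U$ the output of the circuit, set
$$L_j(x)=\hat U(z)+\sum_{i=1}^m\big(\hat U(z+He_i)-\hat U(z)\big)\frac{x_i-z_i}{H}.$$
The product of a bit and a number in $[0,1]$ is their minimum. So a network computes $L_j$ exactly on $\{D_j\ge h/8\}$. Elsewhere, let $L_j$ denote whatever that network outputs. On $\{D_j\ge h/8\}$, Taylor's theorem gives, almost everywhere,
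$$|\nabla L_j-\nabla U|\le2B\sqrt m\,H,\qquad|L_j-U|\le\kappa/3 .$$

Let $a_j$ be the piecewise linear function of $D_j$ that equals $-(B+2)$ for $D_j\le h/8$ and $B+2$ for $D_j\ge h/4$. Let $b_j$ be the one that equals $1$ for $D_j\le3h/8$ and $0$ for $D_j\ge h/2$. Both interpolate linearly in between. Define
$$u=\max_ju_j,\qquad u_j=\min(L_j,a_j)-\kappa b_j .$$
If $D_j\le3h/8$, then $u_j\le U-2\kappa/3$. If $D_j\ge h/2$, then $u_j\ge U-\kappa/3$. The maximum is therefore attained only by indices with $D_j>3h/8$, and for these $u_j=L_j-\kappa b_j$ locally.

It follows that $|u-U|\le\kappa/3$ and, almost everywhere on $Q$,
$$|\nabla u-\nabla U|\le2B\sqrt m\,H+8\kappa/h\le296B^4h\le1/B .$$
Precomposing with the coordinatewise projection onto $Q$ gives the global bounds. ∎

## 3 Failure Mode of Energy Networks

This section has two findings.

1. At one noise level, an energy can be worse than a score network by a factor of almost $d$ (Theorem 4).
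2. Along a diffusion, it can be worse by a factor of almost $\sqrt d$ (Theorem 5).

Both come from one family of distributions. Fix a map $G:\{\pm1\}^k\to\{\pm1\}^n$ computed by a circuit of size $S_G$. Throughout the section, $n$ is sufficiently large, $k\le n$ and $d=n+k$. Draw the following independently:

- uniform strings $w\in\{\pm1\}^k$ and $g'\in\{\pm1\}^n$;
- standard Gaussian vectors $Z\in\mathbb R^n$ and $Z'\in\mathbb R^k$;
- a number $\beta$ with law $\frac13(\delta_0+\delta_1+\mathrm{Unif}[0,1])$;
- a number $\zeta\in[0,A]$ whose law dominates $\mu(z)\,dz$ for some function $\mu>0$ on $[0,A]$.

Put $g=G(w)$. Given a scale $\lambda\ge1$ and a noise level $\sigma\ge1$, let
$$\xi_\beta=(1-\beta)g'+\beta g,\qquad X_\beta=\lambda(\xi_\beta+\sigma Z),\qquad Y_\zeta=\zeta w+\sigma Z'. \tag{2}$$
The observation is $(X_\beta,Y_\zeta)$. Its second block reveals the seed $w$ when $\zeta$ is large and hides it when $\zeta=0$.

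Let $q_g$ be the density of $X_\beta$ given $g$, and define
$$M_{g,\sigma}(x)=\mathbb E[\xi_\beta\mid g,\ \xi_\beta+\sigma Z=x]\in[-1,1]^n .$$
We regard the law of the observation as a mixture over $(w,\zeta)$. The component score in (1) is then
$$V=\big(\nabla\log q_g(X_\beta),\,-Z'/\sigma\big),\qquad\nabla\log q_g(x)=\frac{M_{g,\sigma}(x/\lambda)-x/\lambda}{\lambda\sigma^2}. \tag{3}$$

We first show that an accurate energy recognizes the outputs of $G$ without seeing the seed.

**Lemma 2.** *There is $c_0>0$ with the following property. Let $\sigma\in[1,2]$ and $\ell^2=k\int_0^A\mu(z)^{-1}dz$. Suppose that a network $u$ of size $S$ satisfies*
$$D:=\|\nabla u(X_\beta,Y_\zeta)-V\|\le c_0\min\{\sqrt n/\lambda,\ n/\ell\}.$$
*Then*
$$\mathbb P\big(u(X_1,Y_0)-u(X_0,Y_0)\ge2\big)\ge0.9, \tag{4}$$
*and a circuit of size $\mathrm{poly}(S,d,\lambda)$ breaks $G$.*

*Proof.* We begin with the gap in log-density between $X_1$ and $X_0$. Let $\nu_0,\nu_1$ be their respective conditional densities given $g$, with $\nu_i$ the density of $X_i$. We have $q_g\ge\nu_1/3$. Also $\mathbb E[q_g(X_0)/\nu_0(X_0)]=1$, so $q_g(X_0)\le100\,\nu_0(X_0)$ with probability at least $0.99$. A direct computation gives
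$$\log\frac{\nu_1(X_1)}{\nu_0(X_0)}=\sum_{i=1}^n\log\frac{2}{1+\exp(-2/\sigma^2-2g_i'Z_i/\sigma)} .$$
The summands are independent and identically distributed, with bounded variance. Their mean is the mutual information between $g_i'$ and $g_i'+\sigma Z_i$, which is bounded below for $\sigma\in[1,2]$. By Chebyshev's inequality there is $c_1>0$ such that, with probability at least $0.98$,
$$\log q_g(X_1)-\log q_g(X_0)\ge2c_1n . \tag{5}$$

Next we transfer this gap to $u$ by integrating along segments. Each point of these segments has a density. By Fubini's theorem, $u$ is almost surely differentiable at almost every point of each segment.

The segment $b\mapsto X_b$, $b\in[0,1]$, has speed at most $2\lambda\sqrt n$. The law of $\beta$ dominates one third of Lebesgue measure on $[0,1]$. Hence
$$\mathbb E\Big|u(X_1,Y_\zeta)-u(X_0,Y_\zeta)-\log\frac{q_g(X_1)}{q_g(X_0)}\Big|\le2\sqrt3\,\lambda\sqrt n\,D. \tag{6}$$

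For $b\in\{0,1\}$ we also have
$$u(X_b,Y_\zeta)-u(X_b,Y_0)+\frac{\zeta\,w\cdot Z'}{\sigma}=\int_0^\zeta w\cdot\Big(\nabla_yu(X_b,Y_z)+\frac{Z'}{\sigma}\Big)dz. \tag{7}$$
Take absolute values, extend the integral to $[0,A]$, and apply the Cauchy–Schwarz inequality with weight $\mu$. Since $\mathbb P(\beta=b)=1/3$, the expected absolute value of (7) is at most $\sqrt3\,\ell D$.

The term $\zeta w\cdot Z'/\sigma$ cancels when we subtract the cases $b=1$ and $b=0$. Together with (6), this gives
$$\mathbb E\Big|u(X_1,Y_0)-u(X_0,Y_0)-\log\frac{q_g(X_1)}{q_g(X_0)}\Big|\le4\sqrt3\,c_0n .$$
With $c_0=c_1/150$, Markov's inequality and (5) prove (4).

Finally, consider the following test on a string $g$. Draw $g',Z,Z'$ and compute
$$u\big(\lambda(g+\sigma Z),\sigma Z'\big)-u\big(\lambda(g'+\sigma Z),\sigma Z'\big)$$
to accuracy $1/2$. Accept if the result is at least $1$.

By (4), the test accepts $G(w)$ with probability at least $0.9$. If $g$ is uniform, the two terms are exchangeable, so it accepts with probability at most $1/2$. Except with probability $0.01$, polynomially many bits of $Z$ and $Z'$ suffice for the required accuracy. Fixing the random bits by averaging gives a circuit that breaks $G$. ∎

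A score network only has to be accurate where the seed is visible. Fix a piecewise polynomial $C^2$ function $\chi_0:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $(-2,2)$. Put $\chi(y)=\prod_i\chi_0(y_i)$ and
$$\widehat M(t,x,y)=\chi(y/\sqrt t)\,M_{G(\operatorname{sgn}y),\sqrt t}(x).$$

**Lemma 3.** *Let $B\ge d$. On the region $\frac12\le t\le B$, $|x|,|y|\le B$, the function $\widehat M$ is $C^2$, and its derivatives of order at most two are bounded by $\mathrm{poly}(B)$. A circuit of size $\mathrm{poly}(B,S_G)$ computes it there to accuracy $1/B$.*

*Proof.* The vector $\operatorname{sgn}y$ is locally constant on the support of $\chi(y/\sqrt t)$, so it suffices to treat $M_{g,\sqrt t}$ for fixed $g$. This is the mean of $\xi\in[-1,1]^n$ under its prior tilted by $\exp((2x\cdot\xi-|\xi|^2)/(2t))$. Its derivatives are sums of joint cumulants of $\xi$ and of derivatives of the exponent. All of these are polynomially bounded.

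Given $\beta$, the coordinates are independent and take at most two values each. Thus $M_{g,\sqrt t}(x)$ is a weighted average over $\beta$ of explicit conditional means. These means and the logarithms of the weights are $\mathrm{poly}(B)$-Lipschitz in $\beta$. A Riemann sum with $\mathrm{poly}(B)$ nodes, together with the two atoms of $\beta$, gives the stated accuracy. ∎

**Theorem 4 (One noise level).** *Suppose that $k\log n\le cn$. There is a density $p$ on $\mathbb R^d$ with the following properties.*

1. *It is the convolution of a probability measure with $N(0,I)$. It satisfies Assumption 1 with $R=\mathrm{poly}(d)$, and $I(p)\asymp k\log d$.*
2. *Some network $s$ of size $\mathrm{poly}(d,S_G)$ satisfies Assumption 2 with $\Lambda=\mathrm{poly}(d)$, and*
$$\mathrm{err}_p(s)\le C\,\frac{k\log d}{d}\sqrt{I(p)}.$$
3. *If a network $u$ of size $S$ has $\mathrm{err}_p(\nabla u)\le c\sqrt{I(p)}$, then a circuit of size $\mathrm{poly}(S,d)$ breaks $G$.*

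*Proof.* In (2), choose
$$\sigma=1,\quad a=2+4\sqrt{\log n},\quad\gamma=a\sqrt k,\quad\lambda=\sqrt n/\gamma,\quad\delta=\gamma^4/n^2 .$$
Let $\zeta$ equal $a$ with probability $1-\delta$ and be uniform on $[0,a]$ otherwise. Thus $A=a$ and $\mu=\delta/a$. Let $p$ be the law of $(X_\beta,Y_\zeta)$.

The hypothesis makes $\gamma^2/n$ a sufficiently small constant, so $\lambda\ge1$ and $\delta<1$. The convolution property and Assumption 1 follow from (2). Moreover,
$$I(p)\le\|V\|^2\le n/\lambda^2+k\le2\gamma^2 .$$

Consider the field
$$s^*(x,y)=\Big(\frac{\widehat M(1,x/\lambda,y)-x/\lambda}{\lambda},\ \ a\chi(y)\operatorname{sgn}y-y\Big).$$
If $\zeta=a$ and $\max_i|Z_i'|\le a-2$, then $\chi(Y_\zeta)=1$ and $\operatorname{sgn}Y_\zeta=w$. In that case $s^*(X_\beta,Y_\zeta)=V$ by (3). This event fails with probability at most $\delta+2kn^{-8}\le2\delta$. In every case, $|s^*-V|^2\le4n/\lambda^2+4a^2k=8\gamma^2$. Therefore
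$$\|s^*(X_\beta,Y_\zeta)-V\|\le4\gamma^3/n. \tag{8}$$

By Lemma 3, we may apply Lemma 1 to each coordinate of $s^*$ on a box of polynomial side. The complement of a large enough such box has exponentially small probability, so it contributes negligibly to the error. This gives a network $s$ of the stated size and Lipschitz constant with $\mathrm{err}_p(s)\le5\gamma^3/n$.

For the energy, $\ell^2=ka^2/\delta=n^2/\gamma^2$. Both entries of the minimum in Lemma 2 therefore equal $\gamma$. If $\mathrm{err}_p(\nabla u)\le c_0\gamma/2$, then (1) and (8) give
$$D\le c_0\gamma/2+4\gamma^3/n\le c_0\gamma,$$
and Lemma 2 applies.

The zero network violates (4), so $\sqrt{I(p)}>c_0\gamma/2$. Hence $\sqrt{I(p)}\asymp\gamma$, and all three statements follow. ∎

Along a diffusion, added noise hides the seed for larger and larger values of $\zeta$. We compensate by giving $\zeta$ a linearly increasing density.

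**Theorem 5 (Diffusion).** *Suppose that $k\log^2n\le cn$, and let $T\ge2$. There is a distribution $p_0$, supported in a ball of radius $\mathrm{poly}(d)$, with the following properties.*

1. *Some network $s$ of size $\mathrm{poly}(d,T,S_G)$ satisfies Assumption 2 with $\Lambda=\mathrm{poly}(d,T)$, and $\mathrm{Err}_{p_0}(s)\le4\sqrt{k\log T}$.*
2. *If a network $u$ of size $S$ has $\mathrm{Err}_{p_0}(\nabla u)\le c\sqrt d/\log d$, then a circuit of size $\mathrm{poly}(S,d)$ breaks $G$.*

*Proof.* Keep $a=2+4\sqrt{\log n}$, and take $\lambda=1$ and $A=a\sqrt{n/k}$. Let $\zeta$ have density
$$\mu(z)=\frac{a+z}{aA+A^2/2},\qquad0\le z\le A .$$
Let $p_0$ be the law of $(\xi_\beta,\zeta w)$. Then $p_t$ is the law of the observation (2) with $\sigma=\sqrt t$. Define
$$s^*(t,x,y)=\Big(\frac{\widehat M(t,x,y)-x}{t},\ 0\Big).$$

If $\zeta\ge a\sqrt t$ and $\max_i|Z_i'|\le a-2$, the first block of $s^*$ agrees with that of $V$. For $t\ge1$ we have $\mathbb P(\zeta<a\sqrt t)\le3tk/n$. Consequently,
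$$\|s^*(t,X_\beta,Y_\zeta)-V\|^2\le\frac{4n}{t^2}\Big(\frac{3tk}{n}+2kn^{-8}\Big)+\frac kt\le\frac{14k}{t}. \tag{9}$$
Integrating gives $\mathrm{Err}_{p_0}(s^*)^2\le14k\log T$. As in the previous proof, Lemmas 1 and 3 turn $s^*$ into the required network, now with $t$ as an additional input.

For the second statement, note that
$$\ell^2=k(aA+A^2/2)\log(1+A/a)\le Cn\log^2n .$$
Lemma 2 therefore applies whenever $D\le c'\sqrt n/\log n$, for some absolute $c'>0$. If $\mathrm{Err}_{p_0}(\nabla u)\le c\sqrt d/\log d$, then some $t\in[1,2]$ satisfies $\mathrm{err}_{p_t}(\nabla u(t,\cdot))\le c\sqrt d/\log d$. At that time, (1) and (9) give
$$D\le c\sqrt d/\log d+\sqrt{14k}.$$
This is at most $c'\sqrt n/\log n$ when $c$ is small enough. ∎

**Corollary 6.** *Under Assumption 3, fix $\epsilon\in(0,\frac12)$. There are sequences of instances with $d\to\infty$, in which $R$, $\Lambda$ and the size of $s$ are polynomial in $d$, such that every sequence of polynomial-size energies eventually satisfies*
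$$\mathrm{err}_p(\nabla u)>d^{1-\epsilon}\,\mathrm{err}_p(s)+1 .$$
*The same holds along a diffusion, with $T$ any fixed positive integer power of $d$ and the conclusion*
$$\mathrm{Err}_{p_0}(\nabla u)>d^{1/2-\epsilon}\,\mathrm{Err}_{p_0}(s)+1 .$$

*Proof.* Use a secure generator with $k=\lceil n^{\epsilon/2}\rceil$ in Theorems 4 and 5. The two right-hand sides are $o(\sqrt{I(p)})$ and $o(\sqrt d/\log d)$, respectively. ∎

**Remark 7 (Source of the failure).** Where the seed is visible, an accurate energy must be higher by order $n$ near $G(w)$ than near a random string. Where the seed is hidden, it cannot keep that difference without breaking $G$. The difference must therefore disappear along the segment between the two regions, which forces a large gradient there. A vector field has no accumulated height to lose. It can switch off its seed-dependent part in the low-probability region where the seed is hidden.

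## 4 Tempered Path Integration

We now construct energies that attain the exponents of Section 3. The construction uses only the score network and numerical parameters. One energy works simultaneously for all distributions that satisfy Assumption 1.

### 4.1 Method

Let $\eta\in(0,1)$ be an additive tolerance and $K\ge1$ a parameter controlling the loss factor. Put
$$P=2+d+R+\Lambda+K+T+1/\eta,$$
omitting $T$ at one noise level. Fix an order $\theta\in[P^{-2},\frac12]$ and two powers of two $0<\tau\le\rho\le\frac12$. Let $\pi$ be the product of $d$ standard Cauchy densities. There are two settings.

- **One noise level.** Set $\alpha=\frac12$ and $N=\infty$. For all $j$, set $s_j=s$ and $\pi_j=\pi$.
- **Diffusion.** Set $\alpha=0$, $t_j=1+j\tau$, $N=(T-1)/\tau$ and $s_j=s(t_j,\cdot)$. Set $\pi_j=\pi$ for $j<N$, and let $\pi_N$ be the density of $N(0,TI)$.

Define forward and backward transition densities by
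$$f_j(x,\cdot)=N\big(x+\alpha\tau s_j(x),\tau I\big),\qquad\tilde f_j(y,\cdot)=N\big(y+(1-\alpha)\tau s_j(y),\tau I\big).$$

**Definition 8 (Tempered path potential).** Start a walk at $X_j=x$. At each index $i<N$, stop with probability $\rho\tau$, and otherwise draw $X_{i+1}\sim f_i(X_i,\cdot)$. Stop on reaching $N$. With $J$ the stopping index, define
$$W=\pi_J(X_J)\prod_{i=j}^{J-1}\frac{\tilde f_i(X_{i+1},X_i)}{f_i(X_i,X_{i+1})},\qquad\phi_j(x)=\frac1\theta\log\mathbb E_{j,x}W^\theta .$$

A bar denotes convolution with $N(0,\rho^2I)$. The energy network will approximate $\bar\phi_j$. At one noise level, $\phi_j$ does not depend on $j$.

Given $J$, the function $x\mapsto\mathbb E_{j,x}[W\mid J]$ is the density at index $j$ of the backward chain started from $\pi_J$. This density is either $\pi_j\le1$ or a mixture of Gaussians with covariance $\tau I$. Hence
$$\int\mathbb E_{j,x}W\,dx=1,\qquad\mathbb E_{j,x}W\le\tau^{-d/2}.$$
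Jensen's inequality, together with the event that the walk stops at once, gives
$$\rho\tau\,\pi_j(x)^\theta\le\mathbb E_{j,x}W^\theta\le\tau^{-\theta d/2},\qquad\mathbb E_{j,x}W^{2\theta}\le\tau^{-\theta d},\qquad\int e^{\bar\phi_j}\le1. \tag{10}$$
When $\theta$ is of order $1/d$, the first two bounds are polynomial on boxes of polynomial side. This is the reason for taking a fractional moment.

### 4.2 Error Analysis for Tempered Path Integration

Lemma 9 gives a pointwise differential inequality for $\bar\phi_j$, and Lemma 10 bounds the cost of computing it. The two theorems then follow by integrating the inequality against the data.

We write $O^*(z)$ for a quantity bounded in magnitude by $z\,(P(1+|x|)\rho^{-1}\log(1/\tau))^C$. By (10), $\phi_j=O^*(1)$. Differentiating the Gaussian kernel shows that $\bar\phi_j$, $\bar s_j$, $\overline{|s_j|^2}$ and their derivatives of order at most three are also $O^*(1)$.

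**Lemma 9.** *Let $j<N$ and $r_j=\nabla\bar\phi_{j+1}-\bar s_j$. At every $x\in\mathbb R^d$,*
$$\frac{\bar\phi_{j+1}-\bar\phi_j}{\tau}+\frac12\Delta\bar\phi_{j+1}+\alpha\,\bar s_j\cdot r_j+\frac\theta2|r_j|^2\le(1-\alpha)\operatorname{div}\bar s_j+\Big(\frac12-\alpha\Big)|\bar s_j|^2+3P^5\rho+O^*(\sqrt\tau). \tag{11}$$

*Proof.* We drop the index of $s_j$ and $r_j$. The logarithmic ratio of the two kernels is
$$a(x,y):=\log\frac{f_j(x,y)}{\tilde f_j(y,x)}=(y-x)\cdot\big(\alpha s(x)+(1-\alpha)s(y)\big)+\frac\tau2\big((1-\alpha)^2|s(y)|^2-\alpha^2|s(x)|^2\big).$$
Condition on the first step of the walk and discard the contribution of immediate stopping. This gives
$$\mathbb E_{Y\sim f_j(x,\cdot)}\exp\big(\theta[\phi_{j+1}(Y)-\phi_j(x)-a(x,Y)]\big)\le\frac1{1-\rho\tau}\le e^{2\rho\tau}.$$

Fix $b\in\mathbb R^d$ and let $\xi\sim N(\tau b,\tau I)$. The relative entropy of the law of $x+\xi$ with respect to $f_j(x,\cdot)$ is $\tau|b-\alpha s(x)|^2/2$. A change of measure and Jensen's inequality yield
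$$\mathbb E\big[\phi_{j+1}(x+\xi)-\phi_j(x)-a(x,x+\xi)\big]\le\frac\tau\theta\Big(2\rho+\frac12|b-\alpha s(x)|^2\Big). \tag{12}$$

This inequality is linear in the potentials. Convolve it in $x$ with $N(0,\rho^2I)$, keeping $b$ fixed. Put $v=\overline{|s|^2}-|\bar s|^2$, so that $0\le v\le\Lambda^2\rho^2d$. The square on the right becomes $|b-\alpha\bar s|^2+\alpha^2v$.

On the left, Taylor's theorem gives
$$\mathbb E\,\bar\phi_{j+1}(x+\xi)=\bar\phi_{j+1}+\tau\Big(b\cdot\nabla\bar\phi_{j+1}+\frac12\Delta\bar\phi_{j+1}\Big)+O^*(\tau^{3/2})(1+|b|)^C .$$
In the same way, the convolution of $x\mapsto\mathbb E\,a(x,x+\xi)$ equals
$$\tau\Big(b\cdot\bar s+(1-\alpha)\operatorname{div}\bar s+\Big(\frac12-\alpha\Big)(|\bar s|^2+v)\Big)+O^*(\tau^{3/2})(1+|b|)^C .$$

The resulting inequality holds for every pair $(x,b)$. Divide it by $\tau$ and choose $b=\alpha\bar s(x)+\theta r(x)$, which is $O^*(1)$. Then
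$$b\cdot r-\frac{|b-\alpha\bar s|^2}{2\theta}=\alpha\,\bar s\cdot r+\frac\theta2|r|^2 .$$
The terms in $\rho$ and $v$ sum to at most $(2\rho+v)/\theta\le3P^5\rho$. This proves (11). ∎

**Lemma 10.** *Let $s$ have size $S$, and suppose that $\tau^{-1}$, $L$ and $\varepsilon^{-1}$ are at most fixed powers of $P$. For each $j$, a circuit of size $\mathrm{poly}(S)\,P^{C(1+\theta d)}$ computes $\bar\phi_j$ to accuracy $\varepsilon$ on any dyadic grid in $[-L,L]^d$ of inverse-polynomial mesh.*

*Proof.* The terminal potential of the diffusion is an explicit quadratic, so assume $j<N$. On a box of polynomial side we have $\pi\ge P^{-Cd}$. There, (10) gives
$$\frac{\mathbb E_{j,x}W^{2\theta}}{(\mathbb E_{j,x}W^\theta)^2}\le P^{C(1+\theta d)} .$$
By Chebyshev's inequality, $P^{C(1+\theta d)}$ independent walks estimate $\phi_j(x)$ with any prescribed inverse-polynomial accuracy and failure probability.

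The variance of $\phi_j(x+\rho Z)$, with $Z$ standard Gaussian, is at most $P^C$. Averaging the estimates at $P^C$ such points therefore estimates $\bar\phi_j(x)$ to accuracy $\varepsilon/2$ with probability at least $0.9$.

With probability at least $0.99$, all the walks have length at most $P^C$ and all sampled Gaussian coordinates have magnitude at most $P^C$. Abort otherwise. One step multiplies the size of an iterate, and any accumulated rounding error, by at most a polynomial factor. Each $\log W$ is an explicit sum of the terms $-a(X_i,X_{i+1})$ and $\log\pi_J(X_J)$. The estimate of $\phi_j$ is a log-sum-exp of these numbers, so it is $1$-Lipschitz in them for the maximum norm. Thus $\mathrm{poly}(S,P)$ bits of precision suffice.

We have obtained a randomized circuit that succeeds with probability at least $3/4$ at each grid point. There are at most $\exp(P^C)$ grid points. The median of $P^C$ independent repetitions is accurate at all of them simultaneously with positive probability. Fix the random bits, as in Adleman (1978). ∎

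Under Assumption 1, every fixed moment of $p$ or $p_t$ is at most $P^C$. In the next two proofs, $\omega$ denotes any error term bounded by
$$P^C\rho^{c}+\big(P\rho^{-1}\log(1/\tau)\big)^C\tau^{c}.$$
We can make such a term smaller than any prescribed power of $1/P$ by first choosing $\rho\asymp P^{-C_1}$ and then $\tau\asymp P^{-C_2}$.

**Theorem 11 (One noise level).** *Let $s:\mathbb R^d\to\mathbb R^d$ be a network of size $S$ that satisfies Assumption 2. For every $K\ge1$, $R>0$ and $\eta\in(0,1)$, there is a network $u:\mathbb R^d\to\mathbb R$ of size*
$$\mathrm{poly}(S)\,P^{C(1+d/K)}$$
*such that every density $p$ with finite Fisher information that satisfies Assumption 1 obeys*
$$\mathrm{err}_p(\nabla u)\le K\,\mathrm{err}_p(s)+\eta .$$

*Proof.* Take $\theta=1/(K+1)$. The potentials do not depend on $j$, and $\alpha=\frac12$. With $r=\nabla\bar\phi-\bar s$, inequality (11) becomes
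$$\operatorname{div}r+\bar s\cdot r+\theta|r|^2\le6P^5\rho+O^*(\sqrt\tau). \tag{13}$$

Put $e=\bar s-\nabla\log p$, and take all norms in $L^2(p)$. The field $r$ and its derivatives grow polynomially, and $I(p)<\infty$. Integration by parts therefore gives $\mathbb E_p\operatorname{div}r=-\mathbb E_p[r\cdot\nabla\log p]$. Integrating (13) yields
$$\mathbb E_p[e\cdot r]+\theta\|r\|^2\le\omega .$$
After completing the square, we obtain
$$\Big\|r+\frac e{2\theta}\Big\|\le\frac{\|e\|}{2\theta}+\omega .$$

Now $\nabla\bar\phi-\nabla\log p=r+e$ and $\theta\le\frac12$. Hence
$$\mathrm{err}_p(\nabla\bar\phi)\le\Big\|r+\frac e{2\theta}\Big\|+\Big(\frac1{2\theta}-1\Big)\|e\|\le K\|e\|+\omega\le K\,\mathrm{err}_p(s)+\omega .$$
The last step uses $|\bar s-s|\le\Lambda\rho\sqrt d$. Choose $\rho$ and $\tau$ so that the final $\omega$ is at most $\eta/2$.

It remains to realize $\bar\phi$ by a network. Apply Lemma 1 on $[-L,L]^d$ with $B=(PL)^C\ge4/\eta$, using the circuit of Lemma 10. Inside the box, $|\nabla u-\nabla\bar\phi|\le\eta/4$. Outside it, $|\nabla u|\le B+1$ and $\nabla\bar\phi=O^*(1)$. The outside has probability at most $2e^{-L/R}$. If $L$ is a large enough fixed power of $P$, the Cauchy–Schwarz inequality bounds its contribution to the error by $\eta/4$. ∎

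In this proof the error enters through the cross term $\mathbb E_p[e\cdot r]$, which costs a factor $1/\theta$. Along a diffusion it enters only through $\|e\|^2$, and the cost drops to $1/\sqrt\theta$.

**Theorem 12 (Diffusion).** *Let $s:\mathbb R^{1+d}\to\mathbb R^d$ be a network of size $S$ that satisfies Assumption 2. For every $K\ge2$, $R>0$ and $\eta\in(0,1)$, there is a network $u:\mathbb R^{1+d}\to\mathbb R$ of size*
$$\mathrm{poly}(S)\,P^{C(1+d/K^2)}$$
*such that every $p_0$ that satisfies Assumption 1 obeys*
$$\mathrm{Err}_{p_0}(\nabla u)\le(K+1)\,\mathrm{Err}_{p_0}(s)+KR\sqrt{2/T}+\eta .$$

*Proof.* Take $\theta=K^{-2}$, and write $\mathbb E_t$ for expectation under $p_t$. For $t\in[t_j,t_{j+1})$, put
$$r(t)=r_j,\qquad e(t)=\bar s_j-\nabla\log p_t .$$
In this proof, $\|\cdot\|$ is the norm of $L^2(p_t(x)\,dx\,dt)$ on $[1,T]\times\mathbb R^d$.

Since $p_t=p_{t_j}*N(0,(t-t_j)I)$, Taylor's theorem gives
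$$\Big|\mathbb E_{t_{j+1}}\bar\phi_{j+1}-\mathbb E_{t_j}\Big[\bar\phi_{j+1}+\frac\tau2\Delta\bar\phi_{j+1}\Big]\Big|\le\tau\omega .$$
For the same reason, $|\mathbb E_tF-\mathbb E_{t_j}F|\le\omega$ on $[t_j,t_{j+1}]$ whenever $\nabla F=O^*(1)$. This applies to $F=|r_j|^2$ and to $F=\operatorname{div}\bar s_j+\frac12|\bar s_j|^2$. For the latter, integration by parts gives
$$\mathbb E_t\Big[\operatorname{div}\bar s_j+\frac12|\bar s_j|^2\Big]=\frac12\mathbb E_t|e(t)|^2-\frac12I(p_t).$$

Take $\alpha=0$ in (11), apply $\tau\mathbb E_{t_j}$, and sum over $j$. The potentials telescope, leaving
$$\mathbb E_T\bar\phi_N-\mathbb E_1\bar\phi_0+\frac\theta2\|r\|^2\le\frac12\|e\|^2-\frac12\int_1^TI(p_t)\,dt+\omega .$$
De Bruijn's identity (Stam, 1959) states that
$$\frac12\int_1^TI(p_t)\,dt=\mathbb E_1\log p_1-\mathbb E_T\log p_T .$$
Consequently,
$$\frac\theta2\|r\|^2\le\frac12\|e\|^2+\mathbb E_1[\bar\phi_0-\log p_1]+\mathbb E_T[\log p_T-\bar\phi_N]+\omega. \tag{14}$$

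By Jensen's inequality and (10), the first expectation in (14) is at most $\log\int e^{\bar\phi_0}\le0$. For the second, note that $\bar\phi_N=\log\pi_N-\rho^2d/(2T)$. Convexity of relative entropy and Assumption 1 give
$$\mathrm{KL}(p_T\,\|\,\pi_N)\le\frac{\mathbb E_{p_0}|X|^2}{2T}\le\frac{R^2}{T}.$$
Thus $\|r\|\le K\|e\|+KR\sqrt{2/T}+\omega$. Assumption 2 gives $\|e\|\le\mathrm{Err}_{p_0}(s)+\omega$. The field that equals $\nabla\bar\phi_{j+1}$ on $[t_j,t_{j+1})$ therefore has error
$$\|r+e\|\le(K+1)\,\mathrm{Err}_{p_0}(s)+KR\sqrt{2/T}+\omega .$$

To obtain a single network, choose piecewise polynomial $C^2$ cutoffs $\chi_j:\mathbb R\to[0,1]$. Let $\chi_j$ be supported in $[t_j,t_{j+1}]$ and equal to $1$ on $[t_j+\tau^2,t_{j+1}-\tau^2]$. Put
$$U(t,x)=\sum_{j<N}\chi_j(t)\,\bar\phi_{j+1}(x).$$
The cutoffs change the field only on a set of times of measure at most $2\tau T$, so they add another $\omega$ to the error. Choose $\rho$ and $\tau$ so that the total $\omega$ is at most $\eta/2$.

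On a box of polynomial side, $U$ has polynomially bounded derivatives of order at most two. Lemma 10 computes each of its polynomially many terms. Lemma 1 and the tail estimate from the previous proof now give the network, since the $p_t$ have exponential tails on a polynomial scale. ∎

### 4.3 Discussion and Implications

- **The exponents at polynomial size.** Taking $K=d$ in Theorem 11 gives an energy of polynomial size that loses a factor $d$. Taking $K=2\sqrt d$ in Theorem 12 loses a factor $O(\sqrt d)$. The terminal term there is at most $\eta$ once $T\ge8dR^2/\eta^2$. By Corollary 6, the exponents $1$ and $1/2$ are optimal under Assumption 3.

- **The full trade-off.** Suppose that, for $n^\epsilon\le k<n$, there are generators of size $\mathrm{poly}(n)$ that no circuit of size $2^{ck}$ breaks. Choose $k$ to be a small multiple of $d/(K\log d)$ in Theorem 4. A factor $K\le d^{1-2\epsilon}$ then requires size $\exp(\Omega(d/(K\log d)))$. Similarly, for $T=\mathrm{poly}(d)$ and $K\le d^{1/2-\epsilon}$, Theorem 5 requires size $\exp(\Omega(d/(K^2\log^3d)))$. These match Theorems 11 and 12 up to logarithmic factors in the exponent.

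- **Necessity of a hardness assumption.** If $\mathsf{NP}\subseteq\mathsf{P/poly}$, then Theorem 11 holds with $K=1$ at polynomial size. Only Lemma 10 has to change. Discard walks longer than $P^C$, Gaussian coordinates above $P^C$, and values of $W^\theta$ above $\exp(P^C)$. By (10) and the Cauchy–Schwarz inequality, this changes $\mathbb EW^\theta$ by a negligible relative amount. After rounding, what remains is a known multiple of the number of satisfying assignments of a polynomial-size circuit. Such a number can be approximated to inverse-polynomial relative error in randomized polynomial time with an NP oracle (Stockmeyer, 1983). An unconditional proof of the first separation in Corollary 6 would therefore imply $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

- **Other architectures.** Lemma 2 uses only that $u$ is locally Lipschitz and can be evaluated efficiently to a prescribed precision. The lower bounds therefore also cover the usual smooth activations. They include energies such as $x\cdot s(x)$ or $-|x-s(x)|^2$ that are built from a vector-valued network.

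## 5 Conclusion

Score networks and energy networks are polynomially equivalent when the score can be represented to every inverse-polynomial accuracy with polynomial size and Lipschitz constant. At a given accuracy, they are not equivalent if one-way functions exist. The worst-case loss of a polynomial-size energy is then $d^{1-o(1)}$ at one noise level and $d^{1/2-o(1)}$ along a diffusion. Tempered path integration attains both exponents without using the data.

Several questions remain. The conversion produces deep networks and has a large polynomial overhead, and we do not know the answer at fixed depth. Its size also depends polynomially on the Lipschitz constant of the score network. The lower bounds concern the score-matching error, so they do not by themselves separate the quality of the generated samples. Finally, the hard distributions are cryptographic, and it would be useful to find natural conditions on the data under which a constant factor is achievable at polynomial size.

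## References

L. Adleman. Two theorems on random polynomial time. *FOCS*, 1978.

C.-H. Chao, W.-F. Sun, B.-W. Cheng, and C.-Y. Lee. On investigating the conservative property of score-based generative models. *ICML*, 2023.

S. Chewi, A. Kalavasis, A. Mehrotra, and O. Montasser. DDPM score matching and distribution learning. Preprint, 2025.

P. Del Moral, A. Doucet, and A. Jasra. Sequential Monte Carlo samplers. *Journal of the Royal Statistical Society B*, 68, 2006.

Y. Du et al. Reduce, reuse, recycle: Compositional generation with energy-based diffusion models and MCMC. *ICML*, 2023.

S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.

F. Guth, Z. Kadkhodaie, and E. P. Simoncelli. Learning normalized image densities via dual score matching. *NeurIPS*, 2025.

J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28, 1999.

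C. Horvat and J.-P. Pfister. On gauge freedom, conservativity and intrinsic dimensionality estimation in diffusion models. *ICLR*, 2024.

C.-W. Huang, J. H. Lim, and A. Courville. A variational perspective on diffusion-based generative models and score matching. *NeurIPS*, 2021.

A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 6, 2005.

N. B. Khelifa, R. E. Turner, and R. Venkataramanan. Diffusion models observe only gradients: A geometric perspective on score matching errors. arXiv:2606.06179, 2026.

J. L. Lebowitz and H. Spohn. A Gallavotti–Cohen-type symmetry in the large deviation functional for stochastic dynamics. *Journal of Statistical Physics*, 95, 1999.

Y. Li and R. E. Turner. Rényi divergence variational inference. *NeurIPS*, 2016.

J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 53, 2021.

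R. M. Neal. Annealed importance sampling. *Statistics and Computing*, 11, 2001.

T. Salimans and J. Ho. Should EBMs model the energy or the score? *ICLR Workshop on Energy-Based Models*, 2021.

S. Saremi. On approximating $\nabla f$ with neural networks. Preprint, 2019.

B. Simon. Schrödinger semigroups. *Bulletin of the AMS*, 7, 1982.

Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021a.

Y. Song, C. Durkan, I. Murray, and S. Ermon. Maximum likelihood training of score-based diffusion models. *NeurIPS*, 2021b.

A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2, 1959.

L. Stockmeyer. The complexity of approximate counting. *STOC*, 1983.

J. Thornton et al. Composition and control with distilled energy diffusion models and sequential Monte Carlo. *AISTATS*, 2025.

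P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 23, 2011.
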